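# The Price of Freezing a Monte Carlo Confidence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaffke's lower confidence bound for the mean of $n$ observations in $[0,1]$ can be approximated from a table of $N$ simulated uniform vectors. If the table is drawn once and kept, the result is a deterministic piecewise linear function, and its worst-case distribution may depend on the table. We determine how much coverage this costs. Let
$$r=\sqrt{\frac{\log (en)}{N}}\;\log^{3/4}\!\Big(e+\frac{N}{\log (en)}\Big).$$
For all $n$ and $N$, with high probability over the table, the worst-case error probability exceeds the nominal level $\alpha$ by $O(r)$. For fixed $\alpha,\eta\in(0,1)$, large $n$ and $N\le n^{1-\eta}$, the excess has exact order $\min\{1,r\}$. The exponent $3/4$ is that of the Leighton–Shor matching theorem. We also show that, for $\alpha<1/2$, order $\log n$ linear functions of the sorted sample are necessary and sufficient for a valid bound to have empirical Bernstein width on every sample.

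## 1 Introduction

### 1.1 Goals

We study lower confidence bounds for the mean that are computed from a fixed table of random numbers. Throughout, $\mathbf X=(X_1,\dots,X_n)$ is an i.i.d. sample from a distribution $F$ on $[0,1]$ with mean $\mu(F)$, and $\mathbf x$ is a value of $\mathbf X$.

**Definition 1.1 (Error level).** The *error level* of a statistic $b$ is
$$\operatorname{err}(b):=\sup_F\ \mathbb P_F\big(b(\mathbf X)>\mu(F)\big).$$
The statistic is a *valid* bound at level $\alpha$ if $\operatorname{err}(b)\le\alpha$.

For an order function $T$, let $b_T$ be the largest valid bound that is a nondecreasing function of $T$ (Buehler, 1957). Phan and Learned-Miller (2026) bound $b_T$ from below by a mixed-integer linear program (MILP), which requires $T$ to be built from linear functions of the sorted sample. To apply this to Gaffke's bound, they simulate 100 uniform vectors, treat them as constants, and take $T$ to be an empirical quantile of the resulting 100 linear functions. We call this a *frozen bound*. Anyone who computes Gaffke's bound by simulation with a fixed seed is using one.

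A frozen bound need not be valid. For the table in that paper, $n=3$, $\alpha=0.1$ and $T(1,1,1)>0.52$. Under the Bernoulli distribution with mean $0.52$, the error probability is therefore at least $0.52^3>0.14$. This suggests two questions.

1. **Frozen Tables.** What is the error level of a typical frozen bound? How many rows does one table need in order to serve all distributions?
2. **Other Order Functions.** Can an order function built from far fewer linear functions give a bound of comparable width?

### 1.2 Results

We use the abbreviations
$$L:=\log(en),\qquad \ell:=\log(e+N/L),\qquad r:=\sqrt{L/N}\;\ell^{3/4}.$$

1. **Frozen Tables.** With high probability, the error level is at most $\alpha+Cr$ for an absolute constant $C$ (Theorem 3.1). For fixed $\alpha$ and $\eta$, large $n$ and $N\le n^{1-\eta}$, it is at least $\alpha+c\min\{1,r\}$ (Theorem 4.1). Hence, as $n\to\infty$, the excess over $\alpha$ vanishes if and only if $N/\log n\to\infty$. If $N/\log n\to0$, the error level tends to $1$. The standard Vapnik–Chervonenkis argument would ask for $N/n\to\infty$.
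2. **Other Order Functions.** Let $\alpha<1/2$, and let $\hat\sigma$ be the sample standard deviation. A valid bound that never falls more than $O(\hat\sigma/\sqrt n+1/n)$ below the sample mean must depend on at least $c\log n$ linear functions of the sorted sample. A frozen table attains this order (Theorem 5.1).

**Limitations.**

- We do not compute the constants, so the results do not certify a particular small table.
- The lower bound of Theorem 4.1 is proved only for $N\le n^{1-\eta}$. Some restriction on $N$ is necessary (Appendix B).
- The upper bounds on the error level rely on the theorem of Vlassis and Thomas (2026) that Gaffke's exact bound is valid. The lower bounds do not.

Section 2 defines the frozen bound. Sections 3 and 4 bound its error level from above and below, and Section 5 treats general order functions. Proofs are in Appendix A and related works in Appendix B.

## 2 The Frozen Bound

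### 2.1 Definition

Write $x_{[1]}\ge\dots\ge x_{[n]}$ for the sample in decreasing order. Put $M:=n+1$ and $x_{[M]}:=0$.

**Definition 2.1.** A *table* $\mathbf a$ has $N$ rows $0\le a^i_1\le\dots\le a^i_n\le1$. With $a^i_0:=0$ and $a^i_M:=1$, let
$$W_i(\mathbf x):=\sum_{j=1}^{M}(a^i_j-a^i_{j-1})\,x_{[j]}.$$
The *frozen bound* $T_{\mathbf a,\alpha}(\mathbf x)$ is the $(\lfloor\alpha N\rfloor+1)$-th smallest of $W_1(\mathbf x),\dots,W_N(\mathbf x)$. In a *random table* $\mathbf A$, the rows are independent sorted samples of $n$ uniform variables.

This is the approximate Gaffke bound of Phan and Learned-Miller (2026, Section 4.2), who write $N'$ for our $N$. Define
$$K_{\mathbf a}(\mathbf x,t):=\frac1N\#\{i:W_i(\mathbf x)\le t\},\qquad K(\mathbf x,t):=\mathbb E\,K_{\mathbf A}(\mathbf x,t).$$
Then
$$T_{\mathbf a,\alpha}(\mathbf x)>t\iff K_{\mathbf a}(\mathbf x,t)\le\alpha. \tag{1}$$
Gaffke's (2005) bound is $G_\alpha(\mathbf x):=\inf\{t:K(\mathbf x,t)>\alpha\}$.

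### 2.2 Comparison with Gaffke's Bound

**Theorem 2.1 (Vlassis and Thomas, 2026).** If $X_1,\dots,X_n$ are independent and nonnegative with means at most $\mu>0$, then $\mathbb P(K(\mathbf X,\mu)\le\beta)\le\beta$ for all $\beta\in[0,1]$.

The *discrepancy* of a table is $\Delta(\mathbf a):=\sup_{\mathbf x,t}|K_{\mathbf a}(\mathbf x,t)-K(\mathbf x,t)|$.

**Lemma 2.1.** If $\Delta(\mathbf a)\le\epsilon$, then $\operatorname{err}(T_{\mathbf a,\alpha})\le\alpha+\epsilon$ for every $\alpha\in(0,1)$. If also $\epsilon<\alpha$, then $T_{\mathbf a,\alpha}\ge G_{\alpha-\epsilon}$ on every sample.

## 3 An Upper Bound of the Error Level

We express the discrepancy in terms of half-spaces, discretize their normal vectors, and apply chaining. In this section and its proofs, $C$ and $c$ are positive absolute constants whose values may change.

### 3.1 Conversion to Half-Spaces

The spacings of row $i$ can be written as $E^i_j/\sum_{k=1}^M E^i_k$, with independent standard exponential variables $E^i_j$. Thus
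$$W_i(\mathbf x)\le t\iff\sum_{j=1}^M E^i_j\,(x_{[j]}-t)\le0. \tag{2}$$
Let $\mathbf Y^i:=(E^i_j-1)_{j\le M}$, with law $P$ and empirical measure $P_N$. Let $\mathcal K$ be the set of nonincreasing Euclidean unit vectors in $\mathbb R^M$, and put $H(\mathbf v,\tau):=\{\mathbf y:\langle\mathbf v,\mathbf y\rangle\le\tau\}$. By (2),
$$\Delta(\mathbf A)\le\sup_{\mathbf v\in\mathcal K,\ \tau\in\mathbb R}\big|(P_N-P)(H(\mathbf v,\tau))\big|. \tag{3}$$

**Lemma 3.1 (Nearby Half-Spaces).** If $\|\mathbf u\|\ge1/2$, then
$$P\big(H(\mathbf u,\tau)\,\triangle\,H(\mathbf v,\tau')\big)\le C\big(\|\mathbf u-\mathbf v\|+|\tau-\tau'|\big).$$

### 3.2 Discretization

It is classical that $O(2^k)$ bits describe a bounded monotone function to within $2^{-k}$ in $L^2$. This alone would give the factor $\ell$ in place of $\ell^{3/4}$. We need the stronger fact that no single monotone function is this hard to describe at many scales.

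**Lemma 3.2 (Square-Summable Errors).** There are sets $\mathcal G_k\subset L^2[0,1]$, $k\ge0$, with $\log|\mathcal G_k|\le C2^k$, such that every monotone $g:[0,1]\to[0,1]$ satisfies
$$\sum_{k\ge0}4^k\operatorname{dist}_{L^2}(g,\mathcal G_k)^2\le C.$$

**Lemma 3.3 (Nets and Brackets).** For $k\ge0$ there are a set $\mathcal T_k\subset\mathbb R^M$ and a set $\mathcal B_k$ of pairs $(\mathbf l,\mathbf u)$ of vectors, each set of cardinality at most $\exp(CL2^k)$, with the following properties.

1. Every $\mathbf v\in\mathcal K$ has approximations $\mathbf v_k\in\mathcal T_k$ with $\sum_k4^k\|\mathbf v-\mathbf v_k\|^2\le1/4$.
2. Every $\mathbf v\in\mathcal K$ satisfies $\mathbf l\le\mathbf v\le\mathbf u$ coordinatewise for some pair in $\mathcal B_k$.
3. Each pair in $\mathcal B_k$ has $\mathbf l\le\mathbf u$ and $\|\mathbf u-\mathbf l\|\le2^{-k-1}$. Both vectors are constant on the parts of a partition of $\{1,\dots,M\}$ into at most $CL2^k$ intervals.

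### 3.3 Analysis

**Theorem 3.1 (Upper Bound).** Let $n,N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$,
$$\operatorname{err}(T_{\mathbf A,\alpha})-\alpha\ \le\ \Delta(\mathbf A)\ \le\ Cr+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

Validity can therefore be restored by lowering the nominal level.

**Corollary 3.1.** Let $0<\epsilon<\alpha/2$ and $N\ge C\epsilon^{-2}\log^{3/2}(1/\epsilon)\log(en)$. With probability at least $1-1/(en)$, the frozen bound $T_{\mathbf A,\alpha-\epsilon}$ is valid at level $\alpha$ and is at least $G_{\alpha-2\epsilon}$ on every sample.

## 4 A Lower Bound of the Error Level

A large discrepancy at one sample does not imply a large error level. We need a distribution whose typical samples are all biased by the table. We first reduce this to a Gaussian problem and then construct the quantile function one scale at a time.

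Fix $\alpha,\eta\in(0,1)$. In this section and its proofs, constants and the meaning of "large $n$" may depend on $\alpha$ and $\eta$. Let $\Phi$ be the standard normal CDF, $z:=\Phi^{-1}(\alpha)$ and $\kappa:=\eta/10$.

### 4.1 Gaussian Approximation

A *dictionary* is a nonrandom orthonormal set of at most $n^\kappa$ functions in $L^2[0,1]$, each with integral zero and Lipschitz constant at most $n^\kappa$. Given independent Brownian motions $B_1,\dots,B_N$, write $B_i(f):=\int_0^1f\,dB_i$ and $\mathbf B(f):=(B_i(f))_{i\le N}$. Let $q(f)$ be the $(\lfloor\alpha N\rfloor+1)$-th smallest coordinate of $\mathbf B(f)$.

**Lemma 4.1 (Coupling).** Let $n$ be large, let $N\le n$, and fix a dictionary. The table and the Brownian motions can be coupled so that, with probability at least $1-1/n$, every nonincreasing $f$ of norm one in the span of the dictionary satisfies
$$\operatorname{err}(T_{\mathbf A,\alpha})\ge\Phi(q(f))-n^{-1/2+\eta/4}.$$

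### 4.2 Construction

**Lemma 4.2 (A Biased Quantile Function).** For large $n$ and $N\le n$ there is a dictionary whose span contains, with probability at least $1-n^{-c}$, a nonincreasing $f$ of norm one with $q(f)\ge z+cr$.

The construction perturbs the slope of a fixed function at $J\asymp\ell$ scales. Slope changes at different scales are orthogonal, so each can have relative size $\theta\asymp J^{-1/2}$ while the function stays monotone. Each scale moves the rows near the $\alpha$-quantile upward by about $\sqrt{\theta L/N}$. The total is $J^{3/4}\sqrt{L/N}$.

### 4.3 Analysis

**Theorem 4.1 (Lower Bound).** For $\alpha,\eta\in(0,1)$ there are $c,c'>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le N\le n^{1-\eta}$, with probability at least $1-n^{-c}$,
$$\operatorname{err}(T_{\mathbf A,\alpha})\ \ge\ \Phi(z+cr)-n^{-1/2+\eta/4}\ \ge\ \alpha+c'\min\{1,r\}.$$

**Corollary 4.1.** Fix $\alpha$, let $N=N(n)$, and let $n\to\infty$. Then $(\operatorname{err}(T_{\mathbf A,\alpha})-\alpha)_+\to0$ in probability if and only if $N/\log n\to\infty$. If $N/\log n\to0$, then $\operatorname{err}(T_{\mathbf A,\alpha})\to1$ in probability.

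## 5 General Order Functions

The need for $\log n$ linear functions comes neither from choosing the table at random nor from combining its rows by a quantile. Let $\bar x$ be the sample mean and $\hat\sigma(\mathbf x)^2:=n^{-1}\sum_j(x_j-\bar x)^2$.

**Definition 5.1.** A statistic has *rank at most $R$* if it is a function of $R$ linear functions of $(x_{[1]},\dots,x_{[n]})$. A bound $b$ is *$\rho$-adaptive* if
$$b(\mathbf x)\ge\bar x-\rho\Big(\frac{\hat\sigma(\mathbf x)}{\sqrt n}+\frac1n\Big)\qquad\text{for all }\mathbf x\in[0,1]^n.$$

This is the form of the empirical Bernstein bound of Maurer and Pontil (2009). The sample mean and Anderson's bound have rank one, and a frozen bound has rank at most $N$. Since $b_T$ is a function of $T$, passing from $T$ to $b_T$ cannot increase the rank.

**Theorem 5.1 (Optimal Rank).** Let $\alpha\in(0,1/2)$.

1. For every $n$ there is a monotonic order function $T$ of rank at most $C_\alpha\log(en)$ such that $T$ and $b_T$ are valid at level $\alpha$ and $(1+\sqrt{2/\alpha})$-adaptive.
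2. For every $\rho>0$ there are $c>0$ and $n_0$, depending on $\alpha$ and $\rho$, such that for $n\ge n_0$ no statistic of rank at most $c\log n$ is both valid at level $\alpha$ and $\rho$-adaptive.

## Appendix A: Proofs

For a standard exponential variable $E$ and a vector $\mathbf Y\sim P$, we will use
$$\mathbb Ee^{\lambda(E-1)}\le e^{\lambda^2}\quad(|\lambda|\le1/2),\qquad \mathbb P\big(|\langle\mathbf v,\mathbf Y\rangle|>t\|\mathbf v\|\big)\le3e^{-t/2}. \tag{4}$$
The first inequality follows from the series for $-\lambda-\log(1-\lambda)$. The second follows from the first by Markov's inequality.

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** If $\mu(F)=0$, the frozen bound is almost surely zero and makes no error. Otherwise, by (1), an error implies $K(\mathbf X,\mu(F))\le\alpha+\epsilon$, and Theorem 2.1 applies.

If $t<G_{\alpha-\epsilon}(\mathbf x)$, then $K(\mathbf x,t)\le\alpha-\epsilon$. Hence $K_{\mathbf a}(\mathbf x,t)\le\alpha$, and $T_{\mathbf a,\alpha}(\mathbf x)>t$ by (1). ∎

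### A.2 Proofs of Section 3

**Proof of Lemma 3.1.** Project $\mathbf Y$ onto a plane containing $\mathbf u$ and $\mathbf v$. The projection is log-concave, with mean zero and identity covariance. Every such planar density is at most $Ce^{-c\|\mathbf y\|}$ (see Kim and Samworth, 2016).

Put $\epsilon:=\|\mathbf u-\mathbf v\|+|\tau-\tau'|$. On the symmetric difference, $|\langle\mathbf u,\mathbf y\rangle-\tau|\le\epsilon(1+\|\mathbf y\|)$. Its intersection with the annulus $j\le\|\mathbf y\|<j+1$ therefore has area at most $8\epsilon(j+2)^2$. Multiply by $Ce^{-cj}$ and sum over $j\ge0$. ∎

**Proof of Lemma 3.2.** By reflection, assume that $g$ is nondecreasing. Let $g_j$ be its piecewise linear interpolant on the grid of mesh $2^{-j}$. Then $\|g-g_j\|_2^2\le2^{-j}$, $g_j'\ge0$ and $\int g_j'\le1$.

For a dyadic interval $I$, let $\Lambda_I$ be the tent function on $I$ with slopes $\pm1$. We can write
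$$g_{j+1}-g_j=\sum_{|I|=2^{-j}}d_I\Lambda_I,$$
where $|d_I|\le g_j'$ on $I$. For any coefficients $c_I$,
$$\Big\|\sum_{|I|=2^{-j}}c_I\Lambda_I\Big\|_2\le2^{-j}\Big(2^{-j}\sum_Ic_I^2\Big)^{1/2}. \tag{5}$$

*Step 1: the sizes of the levels are square-summable.* Let $p:=4/5$ and
$$\beta_j:=\Big(2^{-j}\sum_{|I|=2^{-j}}|d_I|^p\Big)^{1/p}\le1.$$
For $|t|\le1$, the binomial series gives
$$1-\tfrac12\big[(1+t)^p+(1-t)^p\big]\ge\tfrac2{25}t^2.$$
Let $t_j$ equal $d_I/g_j'$ on $I$, with $0/0:=0$. Hölder's inequality and $\int(g_j')^p\le1$ give
$$\beta_j^2=\Big(\int(g_j')^p|t_j|^p\Big)^{2/p}\le\int(g_j')^pt_j^2\le\frac{25}2\Big(\int(g_j')^p-\int(g_{j+1}')^p\Big).$$
The right side telescopes, so $\sum_j\beta_j^2\le25/2$.

*Step 2: rounding.* Fix $k$. Let $\hat\beta_j$ be the least positive multiple of $2^{-k}$ that is at least $\beta_j$, and put $h_j:=2^{3(j-k)/2}$. Round $d_I/(\hat\beta_jh_j)$ toward zero to an integer $z_I$, and set $\hat d_I:=\hat\beta_jh_jz_I$. Round $g(0)$ and $g(1)$ to multiples of $4^{-k}$. Let $\hat g^{(k)}$ be the function with these endpoint values and with coefficients $\hat d_I$.

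Since $|d_I-\hat d_I|\le\min\{|d_I|,\hat\beta_jh_j\}$,
$$\Big(2^{-j}\sum_I(d_I-\hat d_I)^2\Big)^{1/2}\le\hat\beta_j\min\{h_j,h_j^{3/5}\}.$$
By (5) and $\hat\beta_j\le\beta_j+2^{-k}$,
$$2^k\|g-\hat g^{(k)}\|_2\le\sum_{j\ge0}2^{-|j-k|/10}\beta_j+C2^{-k}.$$
By Step 1 and Young's convolution inequality, the squares of the right side have sum at most $C$ over $k$.

*Step 3: counting.* Let $\mathcal G_k$ be the set of all possible $\hat g^{(k)}$. At level $j$,
$$\sum_I|z_I|^p\le m_j:=2^jh_j^{-p}=2^{k-(j-k)/5}.$$
So all $z_I$ vanish when $j>6k$. The endpoint values and $\hat\beta_0,\dots,\hat\beta_{6k}$ have at most $\exp(C(k+1)^2)$ possibilities.

For any $\lambda>0$, the logarithm of the number of possible vectors $(z_I)$ at level $j$ is at most
$$\lambda m_j+2^j\log\sum_{i\in\mathbb Z}e^{-\lambda|i|^p}.$$
For $j\le k$, take $\lambda=h_j^p$. The series is at most $C/h_j$, so the bound is $C2^j(1+k-j)$.

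For $j>k$, take $\lambda=j-k$. The series is at most $1+Ce^{-\lambda}$, so the bound is
$$2^k\big[(j-k)2^{-(j-k)/5}+C(2/e)^{j-k}\big].$$
Summing over $j$ gives $\log|\mathcal G_k|\le C2^k$. ∎

**Proof of Lemma 3.3.** First let $\mathbf v$ be nonnegative and nonincreasing, with $\|\mathbf v\|\le1$. Divide the indices into the $b_*\le CL$ nonempty blocks $I_b:=\{j\le M:2^b\le j<2^{b+1}\}$, $b\ge0$. Monotonicity gives $\sum_b2^bv_{2^b}^2\le2$.

The positive integers $w_b:=1+\lfloor b_*2^bv_{2^b}^2\rfloor$ have sum at most $3b_*$, so the vector $(w_b)$ takes at most $8^{b_*}$ values. Put $h_b:=(w_b/(b_*2^b))^{1/2}$. Then $\mathbf v/h_b$ is monotone on $I_b$ with values in $[0,1]$, and
$$\sum_b|I_b|h_b^2\le3. \tag{6}$$

*Nets.* On each block, regard $\mathbf v/h_b$ as a step function on $[0,1]$ with $|I_b|$ equal steps, and apply Lemma 3.2. Averaging the approximations over these steps does not increase their errors. Multiply by $h_b$ and concatenate the blocks. There are at most $\exp(CL2^k)$ possible results $\mathbf v_k$, and (6) gives $\sum_k4^k\|\mathbf v-\mathbf v_k\|^2\le C$.

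*Brackets.* For every probability measure $Q$ on $\mathbb R$, the monotone functions with values in $[0,1]$ can be covered by $\exp(C/\epsilon)$ brackets of $L^2(Q)$ width $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this with $Q$ uniform on $I_b$ and $\epsilon=2^{-k}$.

Replace the ends of each bracket by the infimum and supremum of its nonincreasing $[0,1]$-valued members, discarding brackets that have none. Then round the ends outward to multiples of $\epsilon$. The width is now at most $3\epsilon$, and each end has at most $1/\epsilon$ jumps. Multiplying by $h_b$ and concatenating gives, by (6), brackets of Euclidean width at most $C2^{-k}$ with at most $CL2^k$ intervals.

For general $\mathbf v\in\mathcal K$, apply these constructions to its positive part and to its negative part read backwards, and subtract. Finally, shifting $k$ by an absolute constant gives the stated numerical bounds. ∎

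**Proof of Theorem 3.1.** The first inequality is Lemma 2.1. Changing one row changes $\Delta$ by at most $1/N$. By McDiarmid's inequality and $r\ge N^{-1/2}$, it therefore suffices to show that $\Delta(\mathbf A)\le Cr$ with probability at least $1/2$. We may assume $N\ge L$, since otherwise $r\ge1$.

Put $r_0:=\sqrt{L\ell/N}\le r$, and let $k_*$ be the least integer with $2^{k_*}\ge\sqrt{N\ell/L}$. Then
$$0\le k_*\le C\ell,\qquad2^{-k_*}\le r_0/\ell,\qquad L2^{k_*}\le2Nr_0,\qquad\ell^2\le CNr_0. \tag{7}$$
Let $s:=\lceil Nr_0\rceil\le2Nr_0$ and $\gamma:=C_1r_0$, where $C_1\ge1$ is a large absolute constant.

*Step 1: few rows move far within a bracket.* We claim that the following holds with probability at least $3/4$. For every $(\mathbf l,\mathbf u)\in\mathcal B_{k_*}$, every nonincreasing $\mathbf v$ between $\mathbf l$ and $\mathbf u$, and either choice of sign,
$$\#\{i:\pm\langle\mathbf v-\mathbf l,\mathbf Y^i\rangle>\gamma\}<s. \tag{8}$$

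Fix the bracket, the sign and a set $S$ of $s$ rows, and let $\mathbf Z:=\pm\sum_{i\in S}\mathbf Y^i$. On an interval $I$ of the bracket's partition, $\mathbf u-\mathbf l$ has a constant value $h_I$, and $\mathbf v-\mathbf l$ is nonincreasing with values in $[0,h_I]$. Summation by parts gives
$$\langle\mathbf v-\mathbf l,\mathbf Z\rangle\le\sum_Ih_IZ_I^*,$$
where $Z_I^*$ is the largest initial partial sum of $\mathbf Z$ on $I$, including the empty sum. The right side does not depend on $\mathbf v$.

Let $\lambda:=2^{k_*}$, so that $\lambda h_I\le1/2$. Apply Doob's $L^2$ inequality to the exponential of $\lambda h_I/2$ times the partial sums, which is a submartingale. With (4), this gives
$$\mathbb Ee^{\lambda h_IZ_I^*}\le4\exp(s|I|\lambda^2h_I^2).$$
The $Z_I^*$ are independent, there are at most $Cs$ intervals by (7), and $\sum_I|I|\lambda^2h_I^2\le1/4$. Since $\lambda\gamma\ge C_1\ell$,
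$$\mathbb P\Big(\sum_Ih_IZ_I^*>s\gamma\Big)\le\exp(Cs-C_1s\ell).$$
The number of choices of bracket, sign and $S$ is at most $e^{Cs}(eN/s)^s\le e^{Cs\ell}$. A union bound proves the claim when $C_1$ is large.

*Step 2: chaining.* Let $\mathbf v\in\mathcal K$ and $|\tau|\le2^{k_*}$. Let $\tau_k$ be $\tau$ rounded down to a multiple of $4^{-k}$. With $\mathbf v_k$ and $(\mathbf l,\mathbf u)\in\mathcal B_{k_*}$ from Lemma 3.3, set
$$H_k:=H(\mathbf v_k,\tau_k),\qquad H^\pm:=H(\mathbf l,\tau_{k_*}\pm2\gamma),\qquad e_k:=\|\mathbf v-\mathbf v_k\|+4^{-k}.$$
We have $\|\mathbf v_k\|\ge1/2$ and $\sum_k4^ke_k^2\le C$. By Lemma 3.1,
$$P(H_k\triangle H_{k-1})\le C(e_k+e_{k-1}),\qquad P(H^\pm\triangle H_{k_*})\le Cr_0.$$

Let $t_k:=C_2(L2^k+\ell)$ with $C_2$ large. As $(\mathbf v,\tau)$ varies, the pair $(H_{k-1},H_k)$ takes at most $e^{t_k/2}$ values. The same bound holds for $H_0$ with $k=0$, and for $(H_{k_*},H^\pm)$ with $k=k_*$.

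For fixed sets $H,H'$, Bernstein's inequality gives
$$|(P_N-P)(H)-(P_N-P)(H')|\le\sqrt{2tP(H\triangle H')/N}+2t/N$$
with probability at least $1-2e^{-t}$. Apply this with $t=t_k$ to all the pairs above, and apply Hoeffding's inequality to $H_0$. With probability at least $3/4$, simultaneously for all $(\mathbf v,\tau)$,
$$|(P_N-P)(H^\pm)|\le C\sqrt{\frac{t_0}N}+C\sum_{k=1}^{k_*}\Big(\sqrt{\frac{t_k(e_k+e_{k-1})}N}+\frac{t_k}N\Big)+Cr_0.$$
By (7) and $e_k\le C2^{-k}$, the right side is at most
$$Cr_0+C\sqrt{L/N}\,\sum_{k=0}^{k_*}(2^ke_k)^{1/2}.$$
Hölder's inequality gives
$$\sum_{k=0}^{k_*}(2^ke_k)^{1/2}\le(k_*+1)^{3/4}\Big(\sum_k4^ke_k^2\Big)^{1/4}\le C\ell^{3/4}.$$
Hence $|(P_N-P)(H^\pm)|\le Cr$.

*Step 3: conclusion.* Suppose both events hold. Since $|\tau-\tau_{k_*}|\le\gamma$, (8) implies
$$P_N(H^-)-s/N\le P_N(H(\mathbf v,\tau))\le P_N(H^+)+s/N.$$
Also $|P(H^\pm)-P(H(\mathbf v,\tau))|\le Cr_0$ by Lemma 3.1. Thus the quantity inside the supremum in (3) is at most $Cr$ when $|\tau|\le2^{k_*}$.

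For the remaining $\tau$, use monotonicity in $\tau$ and Chebyshev's bound $\mathbb P(|\langle\mathbf v,\mathbf Y\rangle|\ge2^{k_*})\le4^{-k_*}\le r_0$. ∎

**Proof of Corollary 3.1.** With $\delta=1/(en)$, Theorem 3.1 gives $\Delta(\mathbf A)\le Cr$. The assumption on $N$ makes this at most $\epsilon$. Apply Lemma 2.1 at level $\alpha-\epsilon$. ∎

### A.3 Proofs of Section 4

**Proof of Lemma 4.1.** We use the theorem of Komlós, Major and Tusnády (1976). The partial sums $S_j$ of i.i.d. standardized variables with a finite moment generating function near zero can be coupled with a Brownian motion $B$ so that
$$\mathbb P\Big(\max_{j\le M}|S_j-B(j)|>C\log M+t\Big)\le Ce^{-ct}.$$
Apply this to each $\mathbf Y^i$ independently, and rescale the Brownian motions to $[0,1]$.

Let $V_1,\dots,V_n$ be uniform variables, independent of each other and of everything else. Let $V_{(j)}$ be their increasing order statistics, with $V_{(M)}:=1$. Define
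$$D_i(f):=M^{-1/2}\sum_{j=1}^MY^i_jf(V_{(j)})-B_i(f).$$
Fix a row $i$ and a dictionary element $\phi$. Each of the following estimates fails with probability at most $Ce^{-c\log^2n}$.

- By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j|V_{(j)}-j/M|\le n^{-1/2}\log n$. By (4), applied conditionally on $\mathbf V$, replacing $\phi(V_{(j)})$ by $\phi(j/M)$ then changes $D_i(\phi)$ by at most $n^{\kappa-1/2}\log^3n$.
- By the coupling and summation by parts, replacing $M^{-1/2}Y^i_j$ by $B_i(j/M)-B_i((j-1)/M)$ changes it by at most a further $Cn^{\kappa-1/2}\log^2n$.
- What remains is a centered normal variable with standard deviation at most $n^{\kappa-1}$, and its absolute value is at most $n^{\kappa-1}\log n$.

The coefficients of a unit vector in the span have absolute sum at most $n^{\kappa/2}$. By a union bound, with probability at least $1-n^{-2}$,
$$|D_i(f)|\le\epsilon_n:=n^{2\kappa-1/2}\quad\text{for all }i\text{ and all unit }f\text{ in the span}. \tag{9}$$
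By Markov's inequality, with probability at least $1-1/n$ over the exponentials and Brownian motions, (9) has conditional probability at least $1-1/n$ over $\mathbf V$. Fix such a realization, and fix a nonincreasing unit $f$ in the span.

Let $X_j:=(f(V_j)-f(1))/(f(0)-f(1))$. This is an i.i.d. sample in $[0,1]$; call its mean $\mu$. Since $\int f=0$, we have $X_{[j]}-\mu=f(V_{(j)})/(f(0)-f(1))$ for all $j\le M$. By (2),
$$W_i(\mathbf X)\le\mu\iff B_i(f)+D_i(f)+U\le0,\qquad U:=M^{-1/2}\Big(f(1)+\sum_{j=1}^nf(V_j)\Big).$$
Suppose that (9) holds and $U>\epsilon_n-q(f)$. Then $W_i(\mathbf X)\le\mu$ forces $B_i(f)<q(f)$, which happens for at most $\lfloor\alpha N\rfloor$ rows. So $T_{\mathbf A,\alpha}(\mathbf X)>\mu$.

Since $\|f\|_\infty\le n^{3\kappa/2}$, the Berry–Esseen theorem shows that the CDF of $U$ is within $Cn^{3\kappa/2-1/2}$ of $\Phi$. The error probability is therefore at least $\Phi(q(f))-C\epsilon_n$. As $2\kappa<\eta/4$, the lemma follows. ∎

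**Proof of Lemma 4.2.** Let $m:=2\lfloor(\kappa/10)\log_2n\rfloor$, so that $cL\le m\le L$. Let $J$ be an integer in $[1,m/2]$, chosen in Steps 4 and 5.

*Step 1: the dictionary.* Let $Q_0$ be the continuous function that vanishes at $1$, has slope $-2^{3b/2}$ on $[2^{-b},2^{1-b}]$ for $1\le b\le m$, and is constant on $[0,2^{-m}]$. Let $\sigma_0^2$ be its variance under Lebesgue measure.

Each of the $m$ linear pieces contributes at least $1/12$ to this variance. The integral of $Q_0^2$ over each of the $m+1$ pieces is at most $12$. Thus $m/12\le\sigma_0^2\le24m$. Put $f_0:=(Q_0-\int Q_0)/\sigma_0$.

The *cells of level $k$* are obtained by dividing each of the $m$ intervals $[2^{-b},2^{1-b}]$ into $4^k$ equal parts. Let $\psi$ interpolate linearly the values $\sqrt{3/2}\,(0,1,-2,1,0)$ at $0,\frac14,\frac12,\frac34,1$. It has norm one, is orthogonal to affine functions, and satisfies $|\psi'|\le15$. For a cell $I$, let $\psi_I$ be the copy of $\psi$ supported on $I$ and normalized in $L^2$.

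On any cell, $f_0$ and all $\psi_I$ of lower level are affine. So $f_0$ and the $\psi_I$ of levels $0,\dots,J-1$ are orthonormal. All these cells have length at least $4^{-m}\ge n^{-2\kappa/5}$, so the functions form a dictionary for large $n$.

*Step 2: preserving monotonicity.* Define
$$\theta:=\frac1{50\sqrt J},\qquad d_k:=\frac{m4^k}2,\qquad c_k:=\frac{\theta\,8^{-k}}{\sigma_0},\qquad\delta_k:=c_k\sqrt{d_k}=\delta_04^{-k}.$$
The bounds on $\sigma_0$ give $\theta/7\le\delta_0\le3\theta$.

We construct $f_1,\dots,f_J$ in turn. On $[2^{-m},1]$, the ratio $h_k:=f_k'/f_0'$ will be constant on each cell of level $k$. Let $\mathcal I_k$ consist of the leftmost $d_k$ cells of level $k$ on which $h_k\ge1/2$, and put
$$f_{k+1}:=f_k+c_k\sum_{I\in\mathcal I_k}\varepsilon_I\psi_I,\qquad\varepsilon_I\in\{-1,1\}.$$

For any signs, $h_{k+1}-h_k$ has mean zero on every cell of level $k$ and is bounded by $15\theta<1/2$. It follows by induction that $h_k>0$, and that the average of $(h_k-1)^2$ over the $m4^k$ cells of level $k$ is at most $225\theta^2k\le0.09$. At most a fraction $0.36$ of these cells has $h_k<1/2$, so $\mathcal I_k$ always exists.

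Thus $f_J$ is nonincreasing. Its norm $s:=(1+\sum_{k<J}\delta_k^2)^{1/2}$ is nonrandom and lies in $[1,2]$. We take $f:=f_J/s$.

*Step 3: choosing the signs.* Let $\mathcal F_k$ be generated by $\mathbf B(f_0)$ and the $\mathbf B(\psi_I)$ of levels below $k$. Let $\mathbf e_k\in\mathbb R^N$ be an $\mathcal F_k$-measurable unit vector with nonnegative coordinates. For $I\in\mathcal I_k$, decompose
$$\mathbf B(\psi_I)=g_I\mathbf e_k+\mathbf g_I^\perp,\qquad\mathbf g_I^\perp\perp\mathbf e_k,$$
and choose $\varepsilon_I:=\operatorname{sign}g_I$. Then
$$\varepsilon_I\mathbf B(\psi_I)=\big(g_I\mathbf e_k+\varepsilon_I\mathbf g_I^\perp\big)+\big(|g_I|-g_I\big)\mathbf e_k.$$
Given $\mathcal F_k$, the vectors $g_I\mathbf e_k+\varepsilon_I\mathbf g_I^\perp$ are independent and standard normal, because $\mathbf g_I^\perp$ is symmetric and independent of $g_I$. Define
$$\mathbf Z_0:=\mathbf B(f_0),\qquad\mathbf Z_{k+1}:=\mathbf Z_k+c_k\sum_{I\in\mathcal I_k}\big(g_I\mathbf e_k+\varepsilon_I\mathbf g_I^\perp\big).$$
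Then $\mathbf Z_k$ is $\mathcal F_k$-measurable. However the $\mathbf e_k$ are chosen, the $N$ coordinates of $(\mathbf Z_k)_k$ are independent centered Gaussian random walks, with initial variance $1$ and step variances $\delta_k^2$.

Since $\mathbb E(|g_I|-g_I)=\sqrt{2/\pi}>1/2$, Chernoff's bound gives $\sum_{I\in\mathcal I_k}(|g_I|-g_I)\ge d_k/2$ for all $k$, except with probability $Je^{-cm}$. On this event, coordinatewise,
$$\mathbf B(f_J)\ge\mathbf Z_J+\frac12\sum_{k<J}\delta_k\sqrt{d_k}\;\mathbf e_k. \tag{10}$$

*Step 4: the case $N\le C_0m$.* Here $C_0$ is the constant fixed in Step 5. Take $J=1$ and $\mathbf e_0=N^{-1/2}(1,\dots,1)$. By (10), each coordinate of $\mathbf B(f)$ exceeds the corresponding coordinate of $\mathbf Z_1/s$ by at least $2t$, where $t:=c\sqrt{m/N}$.

The Bernoulli relative entropy satisfies $\operatorname{kl}(\alpha\,\|\,\Phi(z-y))\ge cy^2$ for all $y>0$. Indeed, its ratio to $y^2$ is positive and continuous, with positive limits at $0$ and $\infty$. By Chernoff's bound, except with probability $e^{-cm}$, at most $\alpha N$ coordinates of $\mathbf Z_1/s$ are at most $z-t$. Hence $q(f)\ge z+t$. In this case $\ell$ is bounded, so $t\ge cr$.

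*Step 5: the case $N>C_0m$.* Take
$$J:=\min\big\{m/2,\ \lfloor\tfrac18\log_2(N/m)\rfloor\big\}.$$
For a large absolute constant $C_0$, we have $J\ge1$ and
$$\delta_k\ge\frac{(m/N)^{1/4}}{350\sqrt J}\ge J\sqrt{m/N}\qquad(k<J). \tag{11}$$
Since $N\le n$, we also have $J\ge c\ell$.

Let $\omega:=8|z|+16$ and $S_k:=\{i:|Z_{k,i}-sz|\le\omega\delta_k\}$. Choose $\mathbf e_k:=\mathbf 1_{S_k}/\sqrt{|S_k|}$, or the constant unit vector if $S_k$ is empty.

The variable $|S_k|$ is binomial with mean at most $N\omega\delta_k$, and $N\delta_k\ge m$ by (11). Except with probability $Je^{-cm}$, we thus have $|S_k|\le2N\omega\delta_k$ for all $k$. The product $\delta_kd_k=\delta_0m/2$ does not depend on $k$, so (10) becomes
$$B_i(f_J)\ge Z_{J,i}+u\nu_i,\qquad u:=\sqrt{\frac{\delta_0m}{16\omega N}},\qquad\nu_i:=\#\{k<J:i\in S_k\}. \tag{12}$$
The variables $Z_{J,i}+u\nu_i$ are i.i.d. Moreover $Ju\ge cJ^{3/4}\sqrt{m/N}\ge cr$, and $Ju\le\delta_k$ for all $k<J$ by (11).

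Condition on $Z_{J,i}=y$, where $y\in[sz-Ju/4,\,sz]$. Put $v_k^2:=\sum_{j=k}^{J-1}\delta_j^2\le\frac{16}{15}\delta_k^2$. Then $Z_{k,i}-y$ is normal with mean $-yv_k^2/s^2$ and variance at most $v_k^2$. Hence
$$\mathbb E\big[|Z_{k,i}-sz|\ \big|\ Z_{J,i}=y\big]\le\delta_k+|y|v_k^2+v_k\le(2|z|+4)\delta_k=\omega\delta_k/4.$$
By Markov's inequality, $i\notin S_k$ has conditional probability at most $1/4$. A second application, to $J-\nu_i$, shows that $\nu_i\ge J/2$ with conditional probability at least $1/2$. When that happens, $Z_{J,i}+u\nu_i\ge sz+Ju/4$.

The density of $Z_{J,i}$ is at most $1$ everywhere, and it is at least a constant $p_0\in(0,1)$ on the above range of $y$. With $t:=p_0Ju/16$, we obtain
$$\mathbb P(Z_{J,i}+u\nu_i\le sz+t)\le\alpha+t-\frac{p_0Ju}8=\alpha-t.$$
By Hoeffding's inequality, at most $\alpha N$ rows satisfy $Z_{J,i}+u\nu_i\le sz+t$, except with probability $e^{-2Nt^2}\le e^{-cm}$. Then (12) gives $q(f)\ge z+t/s\ge z+cr$.

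In both cases the total failure probability is at most $(2J+1)e^{-cm}$, which is at most $n^{-c}$ after decreasing $c$. ∎

**Proof of Theorem 4.1.** Lemmas 4.1 and 4.2 give the first inequality. For the second, $\Phi(z+cr)-\alpha$ is at least a constant times $\min\{1,r\}$. Since $r\ge N^{-1/2}\ge n^{-1/2+\eta/2}$, the subtracted term is negligible for large $n$. ∎

**Proof of Corollary 4.1.** If $N/\log n\to\infty$, then $r\to0$ and Theorem 3.1 applies. Otherwise $N/\log n$ is bounded along a subsequence. There $r$ is bounded away from zero, and Theorem 4.1 applies with $\eta=1/2$. If $N/\log n\to0$, then $r\to\infty$ and $\Phi(z+cr)\to1$. ∎

### A.4 Proofs of Section 5

We will show that a statistic of low rank cannot distinguish a typical sample from one with much smaller variance. The next lemma supplies the second sample.

**Lemma A.1.** For $\epsilon\in(0,1/2]$ there is $c_\epsilon\in(0,1)$ with the following property. Let $\Lambda$ be an $R\times m$ matrix with $1\le R\le c_\epsilon m$, and let $\mathbf w$ have $m$ i.i.d. Bernoulli($\epsilon$) coordinates. With probability at least $1-e^{-\epsilon^2m/4}$, there is $\mathbf w'\ge0$ with $\Lambda\mathbf w'=\Lambda\mathbf w$ and $\|\mathbf w'\|\le2\epsilon\sqrt m$.

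*Proof.* Let $\mathbf w'$ have least norm subject to $\mathbf w'\ge0$ and $\Lambda\mathbf w'=\Lambda\mathbf w$. By the Karush–Kuhn–Tucker conditions, $\mathbf w'$ is the positive part of a vector $\mathbf y$ in the row space of $\Lambda$. Therefore
$$\|\mathbf w'\|^2=\langle\mathbf y,\mathbf w'\rangle=\langle\mathbf y,\mathbf w\rangle\le\langle\mathbf w',\mathbf w\rangle.$$
If $\mathbf w'\ne0$ and $\mathbf u:=\mathbf w'/\|\mathbf w'\|$, this gives
$$\|\mathbf w'\|\le\epsilon\sqrt m+\langle\mathbf u,\mathbf w-\epsilon\mathbf 1\rangle.$$

By Sauer's lemma, the set $\{b:y_b>0\}$ takes at most $(em/R)^R$ values as $\mathbf y$ ranges over the row space. So $\mathbf u$ lies in one of at most $(em/R)^R$ fixed subspaces of dimension at most $R$. The unit sphere of each has a $1/2$-net of at most $5^R$ points, and the maximum of a linear function on the sphere is at most twice its maximum on the net.

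Hoeffding's inequality now gives
$$\mathbb P\big(\|\mathbf w'\|>2\epsilon\sqrt m\big)\le(5em/R)^Re^{-\epsilon^2m/2}.$$
This is at most $e^{-\epsilon^2m/4}$ when $c_\epsilon$ is small. ∎

**Proof of Theorem 5.1.** *Part 1.* Apply Corollary 3.1 with $\epsilon=\alpha/4$. It gives a frozen bound $T$ with at most $C_\alpha\log(en)$ rows that is valid and satisfies $T\ge G_{\alpha/2}$. It is monotonic, and $b_T\ge T$ because $T$ is valid.

For a random row, the Dirichlet moment formulas give
$$\mathbb EW_1(\mathbf x)=\frac{n\bar x}{n+1}\ge\bar x-\frac1n,\qquad\operatorname{Var}W_1(\mathbf x)\le\frac{n\hat\sigma^2+\bar x^2}{(n+1)(n+2)}\le\Big(\frac{\hat\sigma}{\sqrt n}+\frac1n\Big)^2.$$
By Chebyshev's inequality, $G_{\alpha/2}\ge\mathbb EW_1-\sqrt{(2/\alpha)\operatorname{Var}W_1}$. This proves adaptivity.

*Part 2.* Choose $\epsilon\in(0,1/2]$ with $1-\Phi(8\rho\sqrt\epsilon)>\alpha$. Let $m:=\lfloor\frac14\log_2n\rfloor$. Suppose that a $\rho$-adaptive statistic $T$ has rank at most $R$, where $R+1\le c_\epsilon m$. We show that $T$ is not valid for large $n$. All $o(1)$ terms below are uniform in $T$.

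Let $V_1,\dots,V_n$ be i.i.d. uniform, and put $\lambda:=2^{-m-1}/\sqrt m$. For $\mathbf w\ge0$ with $\|\mathbf w\|\le\sqrt m$, define an i.i.d. sample in $[0,1]$ by
$$X_j(\mathbf w):=\lambda\sum_{b=1}^mw_b2^b\,\mathbb I[V_j\le4^{-b}].$$
The indicators are positively correlated, so
$$\operatorname{Var}X_1(\mathbf w)\ge\tfrac34\lambda^2\|\mathbf w\|^2. \tag{13}$$
With probability $1-o(1)$, at most $2n4^{-b}$ of the $V_j$ are at most $4^{-b}$, for every $b\le m$. On that event, for all such $\mathbf w$,
$$\hat\sigma(\mathbf X(\mathbf w))^2\le2\lambda^2\sum_{b,b'}w_bw_{b'}2^{-|b-b'|}\le6\lambda^2\|\mathbf w\|^2. \tag{14}$$

For fixed $\mathbf V$, one permutation sorts all the samples $\mathbf X(\mathbf w)$. So the sample mean and the $R$ linear functions that determine $T$ are $R+1$ linear functions of $\mathbf w$. Apply Lemma A.1 to them, conditionally on $\mathbf V$.

A Bernoulli($\epsilon$) vector has $\|\mathbf w\|^2\ge\epsilon m/2$ with probability $1-o(1)$. By Fubini's theorem, there is therefore a fixed $\mathbf w\in\{0,1\}^m$ with $\|\mathbf w\|^2\ge\epsilon m/2$ for which the vector $\mathbf w'$ of Lemma A.1 exists with probability $1-o(1)$ over $\mathbf V$.

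Let $\mathbf X:=\mathbf X(\mathbf w)$, with population mean $\mu$ and standard deviation $\sigma$. By (13) and (14), $\hat\sigma(\mathbf X(\mathbf w'))\le8\sqrt\epsilon\,\sigma$ with probability $1-o(1)$. The two samples have the same sample mean and the same value of $T$. So, with probability $1-o(1)$,
$$T(\mathbf X)=T(\mathbf X(\mathbf w'))\ge\bar X-8\rho\sqrt\epsilon\,\frac\sigma{\sqrt n}-\frac\rho n.$$
By (13), $\sigma\ge\frac14\sqrt\epsilon\,n^{-1/4}$, so $\sigma\sqrt n\to\infty$. The Berry–Esseen theorem gives
$$\mathbb P(T(\mathbf X)>\mu)\ge1-\Phi(8\rho\sqrt\epsilon)-o(1),$$
which exceeds $\alpha$ for large $n$. ∎

## Appendix B: Related Works

### B.1 Gaffke's Bound and Monte Carlo Error

Learned-Miller and Thomas (2019) studied Gaffke's bound and computed it by simulation. Vlassis and Thomas (2026) proved its validity. Bissias and Learned-Miller (2026) showed that it is optimal for its own order, and Ming et al. (2026) proved its asymptotic efficiency. These theorems concern the exact bound.

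Classical analyses of Monte Carlo tests and intervals average over the simulation (Dwass, 1957; Hall, 1986). If a new table is drawn for each data set, Theorem 2.1 and the usual rank argument bound the error probability by $(\lfloor\alpha N\rfloor+1)/(N+1)$, for every $n$. The dependence on $n$ found here arises only when the table is kept and the supremum over $F$ is taken afterwards.

### B.2 Uniform Convergence over Half-Spaces

Vapnik–Chervonenkis theory gives $\mathbb E\Delta(\mathbf A)\le C\sqrt{n/N}$ (van der Vaart and Wellner, 1996). For fixed $n$ and $N\to\infty$ this is $o(r)$, so Theorem 4.1 cannot hold for all $N$.

Results on random hyperplane tessellations replace the dimension by a Gaussian width or a covering number (Plan and Vershynin, 2014; Oymak and Recht, 2015; Dirksen and Mendelson, 2021). They use a net at one scale, which for monotone vectors loses a power of $N$. Controlling the remainder through its worst $s$ rows, as in Step 1 of the proof of Theorem 3.1, is an idea from that literature.

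### B.3 The Exponent 3/4

This exponent is known from planar matching and from the discrepancy of regions bounded by curves (Shor, 1986; Leighton and Shor, 1989). Our chaining and Hölder argument follows Talagrand's (1994) proof of the upper bound there. Talagrand obtains square-summable approximation errors for Lipschitz functions from the geometry of ellipsoids. Lemma 3.2 provides them in $L^2$ for monotone functions, which may jump. It combines a martingale square-function estimate in the spirit of Burkholder (1966) with multiscale coding in the tradition of Birman and Solomyak (1967).

In Lemma 4.2, sharing a slope budget among scales comes from Shor's lower bound. Choosing signs by a vote of the rows near the threshold resembles the perceptron algorithm of Kim and Roche (1998). The proof of Theorem 5.1 adapts to random samples the standard argument, from optimal recovery, that exhibits two inputs with the same linear measurements.
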